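# The Exponential Price of Regularization in Distributionally Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness Wasserstein *Distributionally Robust Optimization (DRO)* can extract from *Multiclass Logistic Regression (MLR)*. Suppose the data lie in the unit ball and some linear classifier withstands every perturbation of length $\gamma$. With two classes, a Wasserstein radius of order $\gamma$ is usable. With $K$ classes and the order-$q$ metric, we prove that the critical radius is $\gamma^{1+(K-2)/q}$. Above it, the DRO solution may only guess the most frequent class. The spectral-norm regularized estimator derived from DRO has worst-case sample complexity of order $\gamma^{-2(K-1)}$, however its radius is tuned. A cone program that imposes robustness directly needs only $\tilde O(K/\gamma^2)$ samples. For deep classifiers, no frozen feature map improves the exponent of the critical radius unless the last layer has exponentially large norm, while one trained hidden layer removes the obstruction.

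## 1. Introduction

We study multiclass classification by DRO over a Wasserstein ball. Much of the appeal of this framework rests on one principle: protecting a linear model against perturbed data amounts to penalizing a norm of its coefficients. For two classes this is a theorem [2, 3], and weak regularization returns the most robust linear classifier [4, 5]. Chen, Hao and Paschalidis [1], building on [6], carried the principle to MLR. They obtained a matrix norm regularizer, an out-of-sample bound in terms of that norm, and a method for making deep classifiers robust one layer at a time. Multiclass support vector machines are treated in [7].

These results leave open whether the regularized model finds a robust classifier when one exists. The bound of [1], like other multiclass bounds [8, 9], depends on the norm of the coefficient matrix without saying how large that norm must be. We show that it can be exponential in $K$, and we identify the exponents.

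Tatsumi and Tanino [10] observed that multiclass support vector machines need not maximize geometric margins. Robust and regularized problems are also known to differ in other models [11, 12]. The closest quantitative results concern two classes: convex surrogates break down when a fraction of order $\gamma$ of the data is corrupted [13, 14], and kernels essentially do not repair this [15]. Our results differ in three ways: (i) the damage compounds across classes, and we determine the limiting loss for every Wasserstein order; (ii) we separate robustness from regularization exponentially in sample complexity, without label noise; and (iii) we show that the compounding persists for every fixed feature map.

We borrow several ideas. That decision lists force exponential weights is classical [16]. The reduction from kernels to polynomials follows [15]. The cost of memorization is compared with the cost of using the signal in [17], and random projections are used for margin bounds in [18].

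Section 2 determines the optimal DRO value, Section 3 treats sample complexity, and Section 4 treats deep classifiers. Section 5 concludes, and the Supplement contains all proofs.

**Notational convention.** A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $e_k$ a coordinate vector. The spectral and Frobenius norms of a matrix are $\|B\|_2$ and $\|B\|_F$. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $\sigma$ for the softmax map. The letters $c,C$ denote positive absolute constants, and $C$ may change between occurrences.

## 2. Problem Formulation

Let $(x,y)\in\mathbb R^p\times\{1,\dots,K\}$ have law $P$. The log-loss of a score vector $s\in\mathbb R^K$ is $h(s,y)=\log\sum_k e^{s_k}-s_y$. The DRO risk of a score map is
$$\mathcal R_{q,\epsilon}(s)=\sup_{W_q(Q,P)\le\epsilon}\mathbb E^Q\,h(s(x),y).\tag{1}$$
Here $W_q$ is the order-$q$ Wasserstein distance, with Euclidean ground metric and labels held fixed.

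In MLR, $s(x)=B'x$ with $B=[w_1\cdots w_K]$. The loss is Lipschitz in $x$ with constant $\Delta(B)=\max_{k,l}\|w_k-w_l\|$, so
$$\mathcal R_{q,\epsilon}(B)\le\mathbb E^Ph+\epsilon\Delta(B)\le \mathbb E^Ph+\sqrt2\,\epsilon\|B\|_2.\tag{2}$$
The last expression is the Euclidean *DRO-MLR objective* of [1].

We call $B$ *$\gamma$-robust at* $(x,y)$ if
$$(w_y-w_k)'x>\gamma\|w_y-w_k\|\quad\text{for all }k\ne y.$$
Equivalently, $B$ assigns the label $y$ to every point within distance $\gamma$ of $x$. We call $P$ *$\gamma$-separable* if, almost surely, $\|x\|\le1$ and one fixed matrix with distinct columns is $\gamma$-robust at $(x,y)$. That matrix has error at most $(\epsilon/\gamma)^q$ on every distribution in the ball (1). One might therefore expect DRO to succeed whenever $\epsilon\ll\gamma$.

**Theorem 2.1.** *Let $K\ge2$, $1\le q<\infty$ and $0<\gamma\le1/100$.*

*(a) Let $1\le j\le K-2$, and let $\pi$ be a probability vector supported on $\{j+1,\dots,K\}$. In dimension $K+1$ there are a $\gamma$-separable $P$ and a distribution $P_0$ with label law $\pi$, satisfying $P\ge(1-36\gamma)P_0$, such that for all $\epsilon\ge(12\gamma)^{1+j/q}$ and all $B$,*
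$$\mathcal R_{q,\epsilon}(B)\ge(1-36\gamma)\Big[H(\pi)+\mathbb E^{P_0}\,\mathrm{KL}\big(\pi\,\|\,\sigma(B'x)\big)\Big].$$

*(b) Let $0\le j\le K-2$ and $T>0$. For every $\gamma$-separable $P$ there is a $B$ with $\Delta(B)\le KT(5/\gamma)^{j+1}$ such that, for all $\epsilon\ge0$,*
$$\mathcal R_{q,\epsilon}(B)\le\log\big(K-j-1+Ke^{-T}\big)+KT\epsilon^q(5/\gamma)^{q+j}.$$

The constants in (a) do not depend on $K$. Thus, for fixed $q$, radii exponentially small in $K$ are harmful even when $\gamma$ is constant. The two bounds give a staircase with one step per class.

**Corollary 2.2.** *Fix $K$, $q$ and $a>1$ with $q(a-1)$ not an integer. Put $\epsilon=\gamma^a$ and $j=\lceil q(a-1)\rceil$. Then*
$$\lim_{\gamma\to0}\ \sup_{P\ \gamma\text{-separable}}\ \inf_B\ \mathcal R_{q,\epsilon}(B)=\log\max\{K-j,1\}.\tag{3}$$
*If $j\le K-2$, then for every $\eta>0$ and all small $\gamma$ there is a $\gamma$-separable $P$ on which every minimizer has accuracy at most $1/(K-j)+\eta$. For $q=1$, both statements also hold for the DRO-MLR objective.*

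**Remark: the order of the metric.** To obtain a small loss at a radius that is a fixed small fraction of $\gamma$, an order $q$ proportional to $K\log(1/\gamma)$ is necessary and sufficient when $K\ge3$ and $\gamma$ is small.

**Remark: outliers.** The proof of (a) uses a single $Q$, obtained by moving at most a fraction $(12\gamma)^j$ of the data by less than $5\gamma$. The same bound therefore holds for unregularized MLR on data with this exponentially small contamination.

## 3. Out-of-Sample Performance

One could try to escape Theorem 2.1 by taking a tiny radius. With finitely many samples, this leads to overfitting. Given $N$ independent samples, consider
$$\min_B\ \hat L(B)+\epsilon\,\Omega(B),\qquad \hat L(B)=\frac1N\sum_{i=1}^Nh(B'x_i,y_i).\tag{4}$$
The *test error* is the probability that the true class does not have the strictly largest score.

**Assumption A.** $\Omega$ is a seminorm with $\Delta(B)\le\Omega(B)\le\kappa\|B\|_F$.

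The penalties $\Delta(B)$, $\sqrt2\|B\|_2$ and $\sqrt2\|B\|_F$ satisfy this with $\kappa=\sqrt2$.

**Theorem 3.1.** *(a) Let $K\ge3$, $\gamma\le c/(\kappa K^3)$ and*
$$CK^3\le N\le \frac{c}{(\kappa K)^2}\,(12\gamma)^{-2(K-1)}.$$
*There is a $\gamma$-separable $P$ in dimension $O(N)$ for which the following holds with probability at least $0.99$. For every $\Omega$ satisfying Assumption A and every $0<\epsilon\le1/(30\kappa)$, every solution of (4) has test error at least $1/4$. For $\Omega=\sqrt2\|\cdot\|_2$ and $\Omega=\sqrt2\|\cdot\|_F$, this holds for every $\epsilon>0$.*

*(b) Let $P$ be $\gamma$-separable, $\gamma\le1/100$ and $N\ge CK^6(5/\gamma)^{2(K-1)}$. With a suitable radius, DRO-MLR has test error at most $0.01$ with probability at least $0.99$.*

Part (a) holds for all these radii simultaneously, so validation cannot help. For fixed $K$, the worst-case sample complexity of optimally tuned DRO-MLR is therefore $\Theta(\gamma^{-2(K-1)})$. The learning problem itself is much easier.

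**Theorem 3.2.** *Let $\|x\|\le1$ almost surely and $0<\gamma,\alpha<1$. With probability at least $1-\alpha$, every $B$ that is $\gamma$-robust at all $N$ samples is $\gamma/2$-robust outside a set of probability*
$$C\,\frac{K\gamma^{-2}\log^2(NK)+\log(1/\alpha)}{N}.$$
*Moreover, for $\gamma$-separable data, the second-order cone constraints*
$$(w_{y_i}-w_k)'x_i\ge1+\tfrac\gamma2\|w_{y_i}-w_k\|,\qquad i\le N,\ k\ne y_i,\tag{5}$$
*can be solved in polynomial time.*

Any solution of (5) is thus $\gamma/4$-robust on 99% of the population after $\tilde O(K/\gamma^2)$ samples. Both (4) and (5) are convex programs over the same linear classifiers. For $\gamma=K^{-4}$, the first needs $K^{\Omega(K)}$ samples and the second needs polynomially many.

## 4. DRO-MLR in Deep Classifiers

In [1], DRO-MLR is applied to one layer of a network while the others are frozen. For the last layer, the scores are $s_k(x)=\langle w_k,\phi(x)\rangle$. We allow $\phi$ to be any measurable map into a separable Hilbert space with $\|\phi(x)\|\le1$ on the unit ball. After normalization, this covers every frozen network, bounded kernel and fixed weighted metric.

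**Theorem 4.1.** *Let $q,j,\pi$ be as in Theorem 2.1(a), and let $A\ge1$ and $0<\gamma<1$. Put*
$$D=\lceil\log_2(A/\gamma)\rceil,\qquad\lambda=512\,\gamma\sqrt K D^2,$$
*and suppose $\lambda\le1/3$ and $p\ge CD/\gamma^2$. For every such $\phi$ on $\mathbb R^p$ there are a $\gamma$-separable $P$ and a distribution $P_0$ with label law $\pi$, satisfying $P\ge(1-3\lambda)P_0$, such that*
$$\mathcal R_{q,\epsilon}(s)\ge(1-3\lambda)\Big[H(\pi)+\mathbb E^{P_0}\,\mathrm{KL}\big(\pi\,\|\,\sigma(s(x))\big)\Big]-10\gamma$$
*whenever $\epsilon\ge5\gamma\lambda^{j/q}$ and $\max_k\|w_k\|\le A$.*

If $K$ is fixed and $\log A=\gamma^{-o(1)}$, then $\lambda=\gamma^{1-o(1)}$. Hence no feature map lowers any step of (3).

The distribution $Q$ in the proof differs from $P$ on mass at most $\lambda^j$, and features move by at most $2$. The bound therefore also holds for the last-layer objective $\mathbb E^Ph+\sqrt2\epsilon\|B\|_2$ when $\epsilon\ge2\lambda^j$.

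It is essential that $\phi$ is fixed before $P$.

**Proposition 4.2.** *For every $\gamma$-separable $P$ and $T>0$, there is a ReLU network with one hidden layer of width $K(K-1)$ such that, for all $q$ and $\epsilon$,*
$$\mathcal R_{q,\epsilon}(s)\le Ke^{-T}+2KT\epsilon/\gamma.$$

With one trained hidden layer, the limit in (3) becomes $0$ for every $a>1$. This is a worst-case reason to train inner layers, as [1] does, even when the data are linearly separable.

## 5. Conclusion

Robustness and norm regularization agree for two classes and separate exponentially as classes are added. We determined the critical Wasserstein radius, the limiting loss and the sample complexity exponent of DRO-MLR. The obstruction survives every frozen representation. Imposing robustness pair by pair restores polynomial sample complexity, and training a hidden layer restores the radius. These are worst-case results, and whether natural images have the nested structure behind them remains open.

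## 6. Supplementary Material

### 6.1 Omitted Lemmas

Put $v(s,y)=\max_k(s_k-s_y)$. This function is convex in $s$, and $0\le v\le h$. Expanding the relative entropy gives, for every probability vector $\pi$,
$$h(s,y)=H(\pi)+\mathrm{KL}(\pi\|\sigma(s))-\sum_k\pi_k(s_y-s_k).\tag{6}$$

**Lemma 6.1.** *Let $u_1,\dots,u_K$ be unit vectors and $\gamma_1>\gamma$. Suppose every point of class $y$ satisfies $\|x\|\le1$, $u_y'x\ge\gamma_1$, and $u_l'x\le-\gamma_1$ for $l<y$. Then the distribution is $\gamma$-separable.*

*Proof.* Take $w_k=\tau^ku_k$. As $\tau\downarrow0$, the direction of $w_y-w_k$ tends to $u_y$ if $k>y$ and to $-u_k$ if $k<y$. ∎

The next lemma shortens a classifier while nearly preserving all its decision boundaries.

**Lemma 6.2.** *Let $B^*$ have distinct columns, and let $u_{yk}$ be the unit vector along $w_y^*-w_k^*$. For $0<\theta<1$ and $1\le n\le K-1$, there are a matrix $B$ and numbers $\beta_{yk}>0$ such that*
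$$\|w_y-w_k-\beta_{yk}u_{yk}\|\le\theta\beta_{yk},\qquad \Delta(B)\le K(1+1/\theta)^{n-1}.$$
*For each $y$, at least $n$ classes $k\ne y$ have $\beta_{yk}\ge1$.*

*Proof.* Take a minimum spanning tree on the columns of $B^*$, with edge lengths $\ell_1\ge\dots\ge\ell_{K-1}$, and rescale so that $\ell_n=1$. Set $a_i=1$ for $i\ge n$. For $i=n-1,\dots,1$, set
$$a_i=\min\{a_{i+1},\,L_{i+1}/(\theta\ell_i)\},\qquad\text{where } L_i=\sum_{m\ge i}a_m\ell_m.$$
Then $a_i$ is nondecreasing and $a_i\ell_i$ is nonincreasing. Define $B$ by multiplying the $i$-th edge vector by $a_i$. Since $L_n\le K$ and $L_i\le(1+1/\theta)L_{i+1}$ for $i<n$, the bound on $\Delta(B)\le L_1$ follows.

Let $i$ be the smallest index on the tree path from $y$ to $k$. Minimality of the tree gives $\|w_y^*-w_k^*\|\ge\ell_i$. Put $\beta_{yk}=a_i\|w^*_y-w^*_k\|\ge a_i\ell_i$, and let $m$ be the last index with $a_m=a_i$. Only edges with index above $m$ contribute to $w_y-w_k-\beta_{yk}u_{yk}$. If there are any, then $a_m<a_{m+1}$, so their total contribution has norm at most $L_{m+1}=\theta a_m\ell_m\le\theta\beta_{yk}$.

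Deleting the first $n$ edges separates $y$ from at least $n$ classes. For each of them $i\le n$, so $\beta_{yk}\ge1$. ∎

For the lower bounds, put $g=3\gamma$ and $\lambda=4g$. In $\mathbb R^{K+1}$, with coordinates $0,\dots,K$, consider the points
$$z_k=\tfrac12e_0+ge_k\ \text{ with label }k,\qquad z_l\pm\tfrac12(e_y-e_k)\ \text{ with label }l\quad(l<y,k).\tag{7}$$
Every distribution on these points is $\gamma$-separable, by Lemma 6.1 with $u_l\propto e_l-ge_0$ and $\gamma_1=g/(2\sqrt{1+g^2})$. Given $B$, define
$$m_{yk}=(w_y-w_k)'z_y,\qquad d_{yk}=m_{yk}+m_{ky}=g(w_y-w_k)'(e_y-e_k).$$

Start from any random pair $(y_{j+1},k_{j+1})$ of classes larger than $j$. For $l=j,\dots,1$, let $y_l=l$ and let $k_l$ be a uniformly chosen member of $(y_{l+1},k_{l+1})$. Let $P_l$ be the law of a uniform choice among the four labeled points
$$z_y,\quad z_k,\quad z^\pm=z_l\pm\tfrac12(e_y-e_k),\qquad\text{where }(y,k)=(y_{l+1},k_{l+1}).$$
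Finally, put $\Gamma_l=\mathbb E\,d_{y_lk_l}$.

**Lemma 6.3.** *For every $B$,*
$$\Gamma_{j+1}\le\lambda^j\Gamma_1+2\sum_{l=1}^j\lambda^{j+1-l}\,\mathbb E^{P_l}v.$$

*Proof.* By linearity,
$$(w_y-w_l)'z^++(w_k-w_l)'z^-=\frac{d_{yk}}{2g}-m_{ly}-m_{lk}.$$
The left side is at most $v(z^+)+v(z^-)$. Also $m_{ly}=d_{ly}-m_{yl}\le d_{ly}+v(z_y)$, and likewise for $k$. Hence
$$d_{yk}\le2g\big[d_{ly}+d_{lk}+v(z_y)+v(z_k)+v(z^+)+v(z^-)\big].$$
Taking expectations gives $\Gamma_{l+1}\le\lambda\Gamma_l+2\lambda\,\mathbb E^{P_l}v$. Iterating proves the claim. ∎

### 6.2 Omitted Proofs of Theorem 2.1 and Corollary 2.2

*Part (a).* Let $P_0$ be the law of $(z_y,y)$ with $y\sim\pi$, and start the construction from two independent draws from $\pi$. By (6),
$$\mathbb E^{P_0}h=H(\pi)+\mathbb E^{P_0}\mathrm{KL}-\tfrac12\Gamma_{j+1}.\tag{8}$$
Let $(y,k)$ be the pair $(y_1,k_1)$ in random order. Let $P_*$ be the law of $(z_k,k)$ and $Q_*$ the law of $(z_y,k)$. Since $m_{yk}\le v(B'z_y,k)$, we have $\Gamma_1\le2\mathbb E^{Q_*}v$. Lemma 6.3 gives
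$$\tfrac12\Gamma_{j+1}\le\lambda^j\,\mathbb E^{Q_*}v+\sum_{l=1}^j\lambda^{j+1-l}\,\mathbb E^{P_l}v.\tag{9}$$
Define
$$P=\frac1Z\Big(P_0+\sum_{l=1}^j\lambda^{j+1-l}P_l+\lambda^jP_*\Big),\tag{10}$$
where the normalizing constant satisfies $1\le Z\le1+3\lambda$. Define $Q$ by replacing $P_*$ with $Q_*$. Then $W_q(Q,P)\le\sqrt2g\lambda^{j/q}\le\epsilon$. Combining (8), (9) and $v\le h$ yields
$$Z\,\mathbb E^Qh\ge H(\pi)+\mathbb E^{P_0}\mathrm{KL}.$$
Since $1/Z\ge1-36\gamma$, this proves (a).

*Part (b).* Apply Lemma 6.2 to the separating matrix, with $\theta=\gamma/4$ and $n=j+1$. For almost every $(x,y)$ and all $\|\delta\|\le\gamma/4$,
$$(w_y-w_k)'(x+\delta)\ge\beta_{yk}\big[\tfrac34\gamma-\tfrac\gamma4(1+\tfrac\gamma4)\big]\ge\beta_{yk}\gamma/4.$$
Multiply $B$ by $4T/\gamma$, which gives the stated bound on $\Delta(B)$. All margins at $x+\delta$ are now positive, and at least $j+1$ of them are at least $T$. The loss there is at most $h_0=\log(K-j-1+Ke^{-T})$.

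For $\|\delta\|>\gamma/4$, the loss is at most
$$h_0+\Delta(B)\|\delta\|\le h_0+\Delta(B)(4/\gamma)^{q-1}\|\delta\|^q.$$
Integrating over a coupling of $P$ and $Q$ proves (b). ∎

*Corollary 2.2.* For the upper bound, use (b) with index $\min\{j-1,K-2\}$ and $T=\log(1/\gamma)$. Subtracting $w_1$ from every column gives $\|B\|_2\le\sqrt K\Delta(B)$, so this also bounds the DRO-MLR objective when $q=1$. For the lower bound when $j\le K-2$, use (a) with uniform $\pi$.

For the accuracy statement, take $\pi$ nearly uniform with a unique largest entry. Using coordinate $0$, a matrix of norm $O_K(\log(1/\gamma))$ produces the constant scores $\log((1-\gamma)\pi_k+\gamma/K)$ on the points (7). By (2), both objectives are at most $H(\pi)+o(1)$ at this matrix. Part (a) then forces $\mathbb E^{P_0}\mathrm{KL}\to0$ for every minimizer. Such a minimizer predicts the most frequent class with probability tending to one, so its accuracy tends to $\max_k\pi_k$. ∎

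### 6.3 Omitted Proof of Theorem 3.1

*Part (a).* Run the construction of Lemma 6.3 with $j=K-2$, starting from the pair $(K-1,K)$. It uses at most $K^2$ of the points (7). Give mass $0.59$ to $z_K$ and $0.40$ to $z_{K-1}$, and spread $0.01$ uniformly over the others. Append an independent vector $\xi$, uniform on the sphere of radius $1/3$ in $\mathbb R^{100N}$. The resulting law of $x=(z,\xi)$ is $\gamma$-separable.

Let $\Xi$ be the matrix with rows $\xi_i'$. With probability at least $0.99$:

- all $N$ singular values of $\Xi$ lie in $[1/5,1/2]$;
- every point $z$ occurs at least $N/(200K^2)$ times;
- the frequencies of classes $K$ and $K-1$ are within $0.01$ of their probabilities.

The last two statements follow from Chernoff bounds. For the first, the singular values of an $N\times100N$ Gaussian matrix lie in $[8\sqrt N,12\sqrt N]$ with probability at least $1-2e^{-N/2}$ [19, Corollary 5.35]. Its row norms then lie in the same interval, and we rescale the rows.

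Suppose that, on this event, a solution $B$ has test error below $1/4$. Put $r=\Omega(B)$. Compute $m_{yk}$ and $d=d_{K-1,K}$ from the first $K+1$ coordinates of the columns. Let $b$ be the noise part of $w_K-w_{K-1}$, and put $\omega=\|b\|/\sqrt N$.

*Step 1: the training margins are $O(d)$.* The conditional error rates of the last two classes sum to less than $5/8$. Hence $b'\xi$ lies in the interval $(-m_{K,K-1},\,m_{K-1,K})$ with probability above $3/8$. This interval has length $d$, so $d>0$.

The variable $b'\xi$ is centered with standard deviation $\omega/30$. If $\omega>0$, its density is at most $C/\omega$. Thus $\omega\le Cd$, and by Chebyshev's inequality both endpoints have absolute value at most $Cd$.

Let $M_i=(w_K-w_{K-1})'x_i$. Since $\|\Xi b\|\le\|b\|/2$, Cauchy–Schwarz gives
$$\mu:=\frac1N\sum_{i:\,y_i\ge K-1}|M_i|\le Cd.\tag{11}$$

*Step 2: comparison with memorization.* There is a matrix $B^\circ$, supported on the noise coordinates, with $(B^\circ)'x_i=e_{y_i}$ for all $i$ and $\|B^\circ\|_F\le5\sqrt N$. For $T=r/(5\kappa\sqrt N)$ we have $\Omega(TB^\circ)\le r$. Optimality gives
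$$\hat L(B)\le\hat L(TB^\circ)\le\min\{\log K,\,Ke^{-T}\}.$$
Jensen's inequality on the last two classes gives $\hat L(B)\ge\frac12e^{-2\mu}$. Therefore
$$r/\sqrt N\le C\kappa(d+\log K).\tag{12}$$

*Step 3: $d$ is small.* The samples at any one point $z$ have average loss at most $200K^2\log K$. Their average noise vector has norm at most $CK/\sqrt N$. Since $v$ is convex and $r$-Lipschitz in $x$, its value at $(z,0)$ is at most $C(K^2\log K+Kr/\sqrt N)$. Also $\Gamma_1\le\sqrt2g\Delta(B)\le\lambda r$. Lemma 6.3 gives
$$d\le\lambda^{K-1}r+C\lambda\big(K^2\log K+Kr/\sqrt N\big).$$
By (12) and the hypotheses on $N$ and $\gamma$, this implies $d\le C\sqrt c\,(d+1)$. For small enough $c$, (11) yields $\mu\le0.04$.

*Step 4: contradiction with optimality.* Write $\sigma_i=\sigma(B'x_i)$, let $f=e_K-e_{K-1}\in\mathbb R^K$, and put
$$G=-\nabla\hat L(B)=\frac1N\sum_ix_i(e_{y_i}-\sigma_i)'.$$
Note that $\|G\|_F\le\sqrt2$. The number $\sigma_i'f$ has the sign of $M_i$ and absolute value at most $\min\{1,|M_i|\}$. The other classes have total frequency at most $0.03$, so
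$$e_0'Gf\ge\tfrac12(0.17-0.03-\mu)\ge1/20.$$
Optimality implies $e_0'Gf\le\epsilon\,\Omega(e_0f')\le\sqrt2\kappa\epsilon$. This is a contradiction if $\epsilon\le1/(30\kappa)$.

Now let $\epsilon>0$ be arbitrary. We have $B\ne0$ because $d>0$. For the spectral norm, optimality gives $G=USV'$, where $U,V$ contain the top singular vectors of $B$ and $S\succeq0$ [20]. Hence
$$G'B=\|B\|_2\,VSV'\succeq\|B\|_2\,G'G/\sqrt2.$$
For the Frobenius norm, $G$ is a positive multiple of $B$, and the same lower bound holds. In both cases $f'G'Bf\ge\|B\|_2/600$. On the other hand,
$$f'G'Bf=\frac1N\sum_i(e_{y_i}-\sigma_i)'f\,M_i\le\mu\le Cd\le C\gamma\|B\|_2.$$
This is again a contradiction for small $c$.

*Part (b).* Apply Theorem 2.1(b) to the empirical distribution, with $j=K-2$ and $T=\log(1000K)$. After subtracting a column from all columns, we obtain a matrix with training loss at most $10^{-3}$ and spectral norm at most $r_0=K^{3/2}T(5/\gamma)^{K-1}$.

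For $\epsilon=10^{-3}/r_0$, every solution has training loss at most $0.0025$ and spectral norm at most $2r_0$. The loss is $\sqrt2$-Lipschitz in the scores. Vector contraction [21] and McDiarmid's inequality therefore bound the generalization gap on this ball by $CKr_0/\sqrt N\le0.004$, with probability at least $0.99$. Each error costs at least $\log2$, which proves the claim. ∎

### 6.4 Omitted Proof of Theorem 3.2

Let $\eta$ be the stated bound, so that $N\eta\ge8$. Draw a second sample of size $N$. The failure probability is at most twice the probability that some $B$ is $\gamma$-robust on the first sample but fails to be $\gamma/2$-robust at $N\eta/2$ or more points of the second.

Fix the $2N$ points, and swap corresponding points of the two samples independently at random. Let $\Pi$ be an independent Gaussian Johnson–Lindenstrauss map into dimension $m=\lceil C\gamma^{-2}\log(NK)\rceil$. For any given witness $B$, with probability at least $1/2$ all its unit normals $u$ and all $2N$ points satisfy
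$$|(\Pi u)'\Pi x_i-u'x_i|\le\gamma/10,\qquad\big|\|\Pi u\|-1\big|\le1/10.$$
Then $\Pi B$ is $3\gamma/4$-robust on the projected first sample and fails to be so at $N\eta/2$ or more projected points of the second.

For fixed $\Pi$, the set of failures is determined by the signs of at most $4NK$ polynomials of degree at most two in the $mK$ entries of $\Pi B$. These have at most $(CNK)^{mK}$ sign patterns [22]. A given set of at least $N\eta/2$ points falls entirely in the second sample with probability at most $2^{-N\eta/2}$. The total failure probability is at most $4(CNK)^{mK}2^{-N\eta/2}\le\alpha$.

For (5), Lemma 6.2 with $\theta=\gamma/4$ and $n=K-1$ gives
$$(w_y-w_k)'x-\tfrac\gamma2\|w_y-w_k\|\ge\gamma/8$$
at every sample. After multiplication by $32/\gamma$, this matrix is the center of a feasible Frobenius ball of radius one. Subtracting a column from all columns makes its norm at most $(C/\gamma)^K$. The ellipsoid method therefore finds a feasible point in polynomial time. ∎

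### 6.5 Omitted Proofs of Theorem 4.1 and Proposition 4.2

Here put $g=4\gamma\sqrt K$, so that $\lambda=128gD^2$. We first prove (9) for polynomial scores and then reduce general features to that case.

*Step 1: a polynomial inequality.* Let $f$ have degree at most $D$, with $|f|\le1$ on $[g,1/2]$. Markov's inequality for polynomials gives $|f^{(i)}(g)|\le(8D^2)^i$. By Taylor's formula,
$$|f(g)-f(-g)|\le e^{16gD^2}-1\le\lambda/4.$$
By the Hahn–Banach and Riesz theorems, there is thus a probability measure $\nu$ on $[g,1/2]$ such that
$$|f(g)-f(-g)|\le\frac\lambda4\int|f|\,d\nu\quad\text{whenever }\deg f\le D.\tag{13}$$

*Step 2: random lines.* Label $t\in[-1/2,1/2]^K$ by its first positive coordinate. Let $t^{(k)}$ have $k$-th coordinate $g$ and all others $-g$, and let $P_0$ be the law of $t^{(y)}$ for $y\sim\pi$.

Draw $y,k$ independently from $\pi$. Let $L_{j+1}(\tau)$ have coordinates $t_y=\tau$ and $t_k=-\tau$, with all others equal to $-g$. If $y=k$, take the constant map $t^{(y)}$ instead. For $l=j,\dots,1$, draw $\tau_l$ from $\nu$ and give it a uniform random sign. Let $L_l(\tau)$ be the point $L_{l+1}(\tau_l)$ with its $l$-th coordinate replaced by $\tau$. In particular, $L_l(-g)=L_{l+1}(\tau_l)$.

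Each line has one label $y^+$ for $\tau\ge g$ and one label $y^-$ for $\tau\le-g$. For $l\le j$, the label $y^+$ of $L_l$ is $l$. Given polynomial scores $s(t)$ of degree at most $D$, define
$$m_l^\pm=(s_{y^\pm}-s_{y^\mp})(L_l(\pm g)),\qquad\Gamma_l=\mathbb E(m_l^++m_l^-).$$
Let $P_l$ be the law of $L_l(\pm g)$, with a uniform sign and the correct label.

On $L_{l+1}$, apply (13) to $s_{y^+}-s_l$, and apply its reflection to $s_{y^-}-s_l$. This gives $\Gamma_{l+1}\le\frac\lambda2\mathbb E|m_l^-|$. Since $-m_l^\pm\le v(L_l(\pm g))$,
$$|m_l^-|\le m_l^++m_l^-+v(L_l(g))+2v(L_l(-g)).$$
Hence $\Gamma_{l+1}\le\frac\lambda2\Gamma_l+2\lambda\,\mathbb E^{P_l}v$.

Put $P_*=P_1$, and obtain $Q_*$ by moving $L_1(\pm g)$ to $L_1(\mp g)$ while keeping its label. Then $\Gamma_1\le2\mathbb E^{Q_*}v$, and iteration gives (9). Equivalently,
$$\Phi(s):=\lambda^j\,\mathbb E^{Q_*}v+\sum_{l=1}^j\lambda^{j+1-l}\,\mathbb E^{P_l}v-\mathbb E^{P_0}\sum_k\pi_k(s_y-s_k)\ \ge\ 0.\tag{14}$$
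The functional $\Phi$ is convex. Changing every score by at most $\delta$ changes it by at most $2(1+3\lambda)\delta\le4\delta$.

*Step 3: embedding.* Let $u_i,\xi_i\in\mathbb R^n$, for $i\le K$, be independent standard Gaussian vectors. Define
$$x(t)=\frac1{2\sqrt{nK}}\Big(t_iu_i+\sqrt{1-t_i^2}\,\xi_i\Big)_{i\le K}.$$
Let $E$ be the event that, for every $i$, the numbers $\|u_i\|^2/n-1$, $\|\xi_i\|^2/n-1$ and $u_i'\xi_i/n$ have absolute value at most $g/4$. Bernstein's inequality gives $\Pr(E^c)\le6Ke^{-cng^2}$. We can therefore ensure $2A\Pr(E^c)\le\gamma$ with $nK\le CD/\gamma^2$. Pad $x(t)$ with zeros to reach dimension $p$.

On $E$ we have $\|x(t)\|\le1$. If $|t_i|\ge g$, the component of the $i$-th block along $u_i$ has the sign of $t_i$ and magnitude at least $0.3g/\sqrt K>\gamma$. Changing $t_1$ from $g$ to $-g$ moves $x(t)$ by at most $5\gamma$.

For fixed $u$, push the distributions of Step 2 through $x(\cdot)$, drawing $\xi$ conditionally on $u$ and $E$. Form $P$ and $Q$ as in (10). By Lemma 6.1, $P$ is $\gamma$-separable, and $W_q(Q,P)\le5\gamma\lambda^{j/q}$. Let $\Phi_u(B)$ be the functional in (14) for these distributions and the scores $\langle w_k,\phi(x)\rangle$.

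*Step 4: choosing $u$.* We claim that for some $u$, $\Phi_u(B)\ge-10\gamma$ for all $B$ with $\max_k\|w_k\|\le A$. Otherwise, for every $u$ compatible with $E$, choose the first violating $B(u)$ in a fixed countable dense set. This choice is measurable. Set $B(u)=0$ for other $u$, and, in this step only, set $\phi=0$ outside the unit ball.

Expand $w_k(u)$ and $z\mapsto\phi(z/(2\sqrt{nK}))$ in orthonormal Hermite polynomials. Mehler's formula gives
$$\mathbb E\langle w_k(u),\phi(x(t))\rangle=\sum_\alpha\langle\hat w_k(\alpha),\hat\phi(\alpha)\rangle\prod_{i=1}^Kt_i^{|\alpha_i|},$$
where $|\alpha_i|$ is the degree in block $i$. By Cauchy–Schwarz and Parseval, the absolute values of the coefficients sum to at most $A$.

On $[-1/2,1/2]^K$, truncating at degree $D$ costs at most $A2^{-D}\le\gamma$. Conditioning on $E$ costs at most another $\gamma$. The conditionally averaged scores $\bar s(t)$ are thus within $2\gamma$ of polynomials of degree at most $D$. Jensen's inequality and (14) give
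$$\mathbb E\big[\Phi_u(B(u))\mid E\big]\ge\Phi(\bar s)\ge-8\gamma,$$
a contradiction.

For the resulting $u$, identity (6) and $v\le h$ yield
$$Z\,\mathbb E^Qh\ge H(\pi)+\mathbb E^{P_0}\mathrm{KL}-10\gamma.$$
Since $1\le Z\le1+3\lambda$, Theorem 4.1 follows. ∎

*Proposition 4.2.* Let $u_{lk}$ be the unit vector along $w^*_l-w^*_k$ for the separating matrix, and set
$$s_k(x)=-\frac T\gamma\sum_{l\ne k}\max\{0,u_{lk}'x\}.$$
At almost every $(x,y)$ we have $s_y=0$ and $s_k\le-T$ for $k\ne y$, so the loss is at most $Ke^{-T}$. Each score is $KT/\gamma$-Lipschitz, so the loss is $2KT/\gamma$-Lipschitz. The bound follows because $W_1\le W_q$. ∎
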